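# Nonlinear Low-Rank Matrix Recovery in the Operator Norm: Minimax Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $m\times m$ matrix of rank $s$ from $n$ measurements that pass through a known increasing bi-Lipschitz link $f$ and carry Gaussian noise of known level $\sigma$. For nearly isometric designs, Frobenius error $O(\sigma\sqrt{sm/n})$ is attainable, and with a linear link the operator-norm error is smaller by a factor $\sqrt s$. We show that nonlinearity can remove this gain for every estimator.

For each fixed link and noise level, we consider the largest factor, over nearly isometric designs, by which the minimax operator-norm risk exceeds $\sigma\sqrt{m/n}$. Its upper growth exponent in $s$ is exactly $\frac12(1-\nu^2/\sigma^2)_+$, where $\nu$ is the widest Gaussian blur that can be undone in $f^{-1}$ while keeping it Lipschitz. The exponent is $1/2$ even for analytic links such as $2u+\cos u$. For the leaky ReLU $u+\gamma u_+$ with $0<\gamma\le1$, a Hadamard design and $s\le\sqrt m$, the minimax risk is $\sigma\sqrt{m/n}\,(1+\gamma\sqrt s)$ up to absolute constants.

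## 1 Introduction

Consider the nonlinear trace regression model

$$Y_i=f(\langle \mathbf X_i,\mathbf\Theta^*\rangle)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $\mathbf\Theta^*\in\mathbb R^{m\times m}$ has rank at most $s$, and the $\epsilon_i$ are independent $N(0,\sigma^2)$. The link $f$, the noise level $\sigma>0$ and the deterministic design $\mathbf X=(\mathbf X_1,\dots,\mathbf X_n)$ are known.

Zhang, Yang and Wang (2018) analyze iterative hard thresholding (IHT) for this model when $a\le f'\le b$ and the design has the restricted isometry property (RIP). Their Frobenius bound has the order $\sigma\sqrt{sm/n}$ familiar from the linear model. The linear theory goes further. Under an RIP constant of order $s^{-1/2}$, Carpentier and Kim (2015) show that an IHT estimator has operator-norm error of order $\sigma\sqrt{m/n}$, with no dependence on the rank. Such a bound controls each singular value and, given a spectral gap, the singular vectors.

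We ask whether the nonlinear guarantee can be improved in the same way, by any method. Define

$$\mathcal R(f,\mathbf X,s)=\inf_{\widehat{\mathbf\Theta}}\ \sup_{\operatorname{rank}(\mathbf\Theta^*)\le s}\mathbb E\|\widehat{\mathbf\Theta}-\mathbf\Theta^*\|_{\rm op},\qquad \Lambda(f,\mathbf X,s)=\frac{\mathcal R(f,\mathbf X,s)}{\sigma\sqrt{m/n}}. \tag{1.2}$$

The linear rate corresponds to $\Lambda\asymp1$. If $\Lambda\asymp\sqrt s$, nothing is gained over the Frobenius bound.

**Contributions.** We obtain two sharp results.

1. For every fixed bi-Lipschitz increasing link, we determine the upper growth exponent in $s$ of the worst value of $\Lambda$ over designs with RIP constant at most $1/(2\sqrt s)$ (Theorem 3.5). The exponent is $1/2$ unless $f^{-1}$ extends to an entire function. The underlying lower bound holds for an exactly isometric $\pm1$ design, and for bounded RIP designs with $n\ll m^2$.
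2. For the leaky ReLU, a Hadamard design and $s\le\sqrt m$, we determine the risk up to absolute constants, including its dependence on the size of the kink (Theorem 3.7). For a fixed kink, the operator norm is as hard as the Frobenius norm, with no logarithmic gap.

**Related Work.** Guarantees for nonlinear structured recovery are usually stated in Euclidean norm. See Plan, Vershynin and Yudovina (2017), Yang et al. (2015), Abdalla, Balan and Chen (2026), and Chen and Maleki (2026). The minimax lower bound of Yang et al., for sparse vectors, has the same order as in the linear model. Linear matrix models have been treated in other unitarily invariant norms by Ma and Wu (2015) and by Carpentier and Kim (2015). We know of no earlier result showing that a known bi-Lipschitz link changes the operator-norm rate. The mechanism resembles the incidental-parameter bias of nonlinear factor models (Chen, Fernández-Val and Weidner, 2021), but our lower bounds also apply to bias-corrected estimators.

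Our first result draws on scalar functional estimation. Unbiased estimation of a function of a normal mean was studied by Stefanski (1989). Pairs of priors that noise makes indistinguishable are used by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Collier, Comminges and Tsybakov (2020). Perturbing a heavy-tailed density at high frequency follows Fan (1991). The trade-off between Gaussian smoothness and Gaussian noise is known in deconvolution (Butucea and Comte, 2009). What is new is that this trade-off governs matrix recovery, with the rank in the role of the sample size.

Our second result uses the second-moment method for spiked matrices, as in Banks et al. (2018). As in Cai and Guo (2017), a hidden nuisance signal shifts the target. Here the rank grows and the link acts on the spikes. We also allow the nuisance signal to be detectable, and hide only the set of rows that carry it.

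**Notation.** We write $G$ for a standard normal variable, $g_v$ for the $N(0,v^2)$ density, and $\operatorname{Lip}$ for the Lipschitz constant. Convolution with $g_0$ is the identity. The Fourier transform is $\hat k(\xi)=\int k(y)e^{-i\xi y}dy$. Throughout, $\psi=f^{-1}$. Positive constants $c,C$ may change from line to line and depend only on $a,b$ unless stated otherwise.

## 2 Estimation Procedure

Our upper bounds come from one correction step applied to a pilot estimator. The step uses a transform $T$ for which $T(Y_i)$ is nearly unbiased for $\langle\mathbf X_i,\mathbf\Theta^*\rangle$.

> **Algorithm 1** One-step correction with transformed responses
>
> **Input:** the data, the rank $s$, and a Lipschitz function $T:\mathbb R\to\mathbb R$
>
> 1. Let $\widetilde{\mathbf\Theta}$ minimize $\big\|n^{-1}\sum_i[Y_i-f(\langle\mathbf X_i,\mathbf\Theta\rangle)]\mathbf X_i\big\|_{\rm op}$ subject to $\operatorname{rank}(\mathbf\Theta)\le s$.
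> 2. Set $\tilde\mu_i=f(\langle\mathbf X_i,\widetilde{\mathbf\Theta}\rangle)$.
> 3. **Return** $\widehat{\mathbf\Theta}=\widetilde{\mathbf\Theta}+n^{-1}\sum_i\big[T(Y_i)-(g_\sigma*T)(\tilde\mu_i)\big]\mathbf X_i$.

We make no computational claim for Line 1. It can be replaced by any estimator of rank at most $s$ with expected Frobenius error $O(\sigma\sqrt{sm/n})$, computed from the same data. Our proofs do not use the convergence theorems of Zhang, Yang and Wang (2018).

## 3 Theoretical Results

The first assumption is in force throughout. It covers every differentiable link with $a\le f'\le b$.

**Assumption 3.1.** For some $0<a\le b$ and all $u\ne v$, we have $a\le [f(u)-f(v)]/(u-v)\le b$.

Let $\delta(k)$ be the smallest number such that

$$\Big|\frac1n\sum_{i=1}^n\langle\mathbf X_i,\mathbf\Delta\rangle^2-\|\mathbf\Delta\|_F^2\Big|\le\delta(k)\|\mathbf\Delta\|_F^2\qquad\text{whenever }\operatorname{rank}(\mathbf\Delta)\le k .$$

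**Assumption 3.2.** The design satisfies $m\ge s$ and $\delta(2s+1)\le 1/(2\sqrt s)$.

**Theorem 3.3 (Upper bound).** Under Assumption 3.2, Algorithm 1 shows that, for every Lipschitz $T$,

$$\Lambda(f,\mathbf X,s)\le C\big[1+\operatorname{Lip}(T)+\sqrt s\,\operatorname{Lip}(\psi-g_\sigma*T)\big].$$

The pilot satisfies $\mathbb E\|\widetilde{\mathbf\Theta}-\mathbf\Theta^*\|_F\le C\sigma\sqrt{sm/n}$.

Taking $T=0$ gives $\Lambda\le C\sqrt s$. For an affine link, $T=\psi$ gives $\Lambda\le C$.

The lower bounds use two designs, constructed in Appendix A for $m$ a power of two and $s\le m$.

- The *Hadamard design* has $n=Nm^2$ for an integer $N\ge1$. Its entries are $\pm1$, and $\delta(k)=0$ for all $k$.
- The *compressed design* exists for any $k\ge s$, $\delta\in(0,1)$ and $Ckm/\delta^2\le n\le m^2$, with $C$ absolute. Its entries are bounded by $3$, and $\delta(k)\le\delta$.

Fix a smooth even function $\chi\ge0$, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\chi(\xi-l)=1$. Define kernels by $\hat k_0=\chi$ and $\hat k_l=\chi(\cdot-l)+\chi(\cdot+l)$ for $l\ge1$. The size of $\psi$ near frequency $l$ is

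$$A_l=\|k_l*\psi\|_\infty,\qquad l\ge2 .$$

**Theorem 3.4 (Lower bound at every rank).** For the Hadamard design with $N=1$, and for the compressed design,

$$\Lambda(f,\mathbf X,s)\ge c\Big[1+\sup_{l\ge2}A_l\min\big\{\sqrt s,\ e^{\sigma^2l^2/2-Cl}\big\}\Big],$$

where $c,C$ depend only on $a,b,\sigma$.

These two bounds have the same exponent. Let $\Lambda_f(s)$ be the supremum of $\Lambda(f,\mathbf X,s)$ over all $m$, $n$ and designs satisfying Assumption 3.2. Set

$$\nu=\sup\{v\ge0:\ \psi=g_v*\phi\ \text{ for some Lipschitz }\phi\}\in[0,\infty].$$

**Theorem 3.5 (The exponent of a link).** For every fixed $f$ and $\sigma$,

$$\limsup_{s\to\infty}\frac{\log\Lambda_f(s)}{\log s}=\frac12\Big(1-\frac{\nu^2}{\sigma^2}\Big)_+ .$$

If $\sigma<\nu$, then $\Lambda_f$ is bounded.

Thus $\nu$ is a critical noise level. Below it the linear rate holds at every rank. Above it the rate is worse by a power of $s$ along a sequence of ranks.

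**Corollary 3.6.**

(i) The exponent is $1/2$ if $f$ is not real analytic. It is also $1/2$ if $f$ is non-affine and extends meromorphically to $\mathbb C$, as $u+\tanh u$ and $2u+\cos u$ do.

(ii) If $a<b$, every exponent in $[0,1/2]$ occurs.

(iii) For the designs in Theorem 3.4 and every $2\le s\le m$, with constants depending only on $\sigma$,

$$\Lambda\ge c\sqrt s\,e^{-C\sqrt{\log s}}\ \text{ for } f(u)=2u+\cos u,\qquad \Lambda\ge \frac{c\gamma\sqrt s}{\log s}\ \text{ for } f(u)=u+\gamma u_+,\ 0<\gamma\le1 .$$

A different construction removes the logarithm for links with a kink.

**Theorem 3.7 (Sharp rate).** Consider the Hadamard design with any $N\ge1$, and let $s\le\sqrt m$. There is $c_0>0$, depending only on $b$, such that for all $u\in\mathbb R$ and $0<h\le c_0\sigma\sqrt{sm/n}$,

$$\mathcal R(f,\mathbf X,s)\ge c\Big[\sigma\sqrt{m/n}+\big|\mathbb Ef(u+hG)-f(u)\big|\Big]. \tag{3.1}$$

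In particular, for $f(u)=u+\gamma u_+$ with $0<\gamma\le1$, up to absolute constants,

$$\mathcal R(f,\mathbf X,s)\asymp\sigma\sqrt{m/n}\,\big(1+\gamma\sqrt s\big). \tag{3.2}$$

**Remark 3.8.** Fix $\gamma$ in (3.2). By the Frobenius bound in Theorem 3.3, all Schatten-$q$ norms with $2\le q\le\infty$ then have the same minimax rate $\sigma\sqrt{sm/n}$. The linear model allows $\sigma s^{1/q}\sqrt{m/n}$.

The right side of (3.1) is continuous under uniform perturbations of $f$. Mollifying the kink at a scale much smaller than $h$ therefore gives the same lower bound for a $C^\infty$ link with $1\le f'\le1+\gamma$.

**Remark 3.9.** Some restriction on the rank is needed in (3.2). For fixed $\sigma$, $s=m$ and $n=m^2$, every link has $\mathcal R=O(1/\sqrt{\log m})$ under the Hadamard design, whereas $\sigma\sqrt{sm/n}=\sigma$. This is proved at the end of Section B.3.

## 4 Conclusion

Under a bi-Lipschitz link and the RIP, the Frobenius guarantee for nonlinear low-rank recovery cannot in general be strengthened to the linear operator-norm rate. The exponent of the worst-case loss depends only on $\nu/\sigma$.

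Our lower bounds concern specific designs and make no claim about i.i.d. Gaussian designs. For the leaky ReLU with $s>\sqrt m$, or with the compressed design, a logarithmic gap remains between Theorems 3.3 and 3.4.

## A Construction of the Designs

Let $\mathbf P=(\mathbf p_1,\dots,\mathbf p_m)$ be the Sylvester–Hadamard matrix divided by $\sqrt m$. It is an orthogonal matrix.

**Hadamard design.** Use each matrix $m\,\mathbf p_j\mathbf p_k^\top$, $1\le j,k\le m$, exactly $N$ times. The entries are $\pm1$. The design is an exact isometry because the $\mathbf p_j\mathbf p_k^\top$ form an orthonormal basis.

**Compressed design.** Let $r_0$ be the power of two in $[s,2s)$, and let $\mathbf\Pi=\sum_{l\le r_0}\mathbf p_l\mathbf p_l^\top$. This projection averages coordinates within residue classes modulo $r_0$.

The first $mr_0$ measurements are $\sqrt n\,\mathbf p_j\mathbf p_l^\top$ for $j\le m$ and $l\le r_0$. The other $n'=n-mr_0\ge n/2$ are $\sqrt{n/n'}\,\mathbf S_i(\mathbf I-\mathbf\Pi)$, where the $\mathbf S_i$ are sign matrices. All entries are bounded by $2\sqrt2$, and

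$$\frac1n\sum_i\langle\mathbf X_i,\mathbf\Delta\rangle^2=\|\mathbf\Delta\mathbf\Pi\|_F^2+\frac1{n'}\sum_i\langle\mathbf S_i,\mathbf\Delta(\mathbf I-\mathbf\Pi)\rangle^2 .$$

Take the signs independent and uniform. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) gives

$$\mathbb E\sup_{\mathbf\Delta}\Big|\Big(\sum_i\langle\mathbf S_i,\mathbf\Delta\rangle^2\Big)^{1/2}-\sqrt{n'}\Big|\le C\,\mathbb E\sup_{\mathbf\Delta}|\langle\mathbf G,\mathbf\Delta\rangle|\le C\sqrt{km}.$$

Here $\mathbf G$ is a standard Gaussian matrix, and $\mathbf\Delta$ ranges over matrices of unit Frobenius norm and rank at most $k$. Since $\operatorname{rank}(\mathbf\Delta(\mathbf I-\mathbf\Pi))\le\operatorname{rank}(\mathbf\Delta)$, some choice of signs has $\delta(k)\le\delta$. For this design we set $N=1$.

**Reduction.** Put $\mathbf M=\sqrt{n/N}\,\mathbf P^\top\mathbf\Theta^*\mathbf P$ and $\bar\sigma=\sigma/\sqrt N$. For the Hadamard design, averaging repeated measurements gives the sufficient statistic

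$$Z_{jk}=f(M_{jk})+\bar\sigma G_{jk},\qquad 1\le j,k\le m, \tag{A.1}$$

with independent standard normal $G_{jk}$.

For the compressed design, we use only matrices $\mathbf M$ supported on their first $s$ columns. The last $n'$ responses are then $f(0)$ plus noise, and the others are entries of $\mathbf Z$. Hence, for any prior on matrices of rank at most $s$, with this support restriction in the compressed case,

$$\Lambda(f,\mathbf X,s)\ge\frac{1}{\bar\sigma\sqrt m}\inf_{\widehat{\mathbf M}(\mathbf Z)}\mathbb E\|\widehat{\mathbf M}-\mathbf M\|_{\rm op}. \tag{A.2}$$

## B Proof of the Main Results

### B.1 Proof of Theorem 3.3

*Proof.* Write $\mathcal A(\mathbf z)=n^{-1}\sum_iz_i\mathbf X_i$ and $\delta=\delta(2s+1)\le1/2$. We first bound $\mathcal A$ on deterministic and on random inputs.

**Lemma B.1.** For every $\mathbf z\in\mathbb R^n$, we have $\|\mathcal A(\mathbf z)\|_{\rm op}\le\sqrt{2/n}\,\|\mathbf z\|_2$. If the $z_i$ are independent, centered and sub-Gaussian with variance proxy $\tau^2$, then $\mathbb E\|\mathcal A(\mathbf z)\|_{\rm op}\le C\tau\sqrt{m/n}$.

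*Proof.* For unit vectors $\mathbf p,\mathbf q$, the RIP gives $\sum_i(\mathbf p^\top\mathbf X_i\mathbf q)^2\le2n$. The first claim follows by Cauchy–Schwarz. In the second, $\mathbf p^\top\mathcal A(\mathbf z)\mathbf q$ has variance proxy at most $2\tau^2/n$. The operator norm is at most twice the maximum of this form over two $1/4$-nets, each of size at most $9^m$. The sub-Gaussian maximal inequality completes the proof. □

Let $\mu_i=f(\langle\mathbf X_i,\mathbf\Theta^*\rangle)$ and $\mathbf\Delta=\widetilde{\mathbf\Theta}-\mathbf\Theta^*$. Since $\mathbf\Theta^*$ is feasible in Line 1, we have $\|\mathcal A(\tilde{\boldsymbol\mu}-\boldsymbol\mu)\|_{\rm op}\le2\|\mathcal A(\boldsymbol\epsilon)\|_{\rm op}$. As $\operatorname{rank}(\mathbf\Delta)\le2s$,

$$a(1-\delta)\|\mathbf\Delta\|_F^2\le\langle\mathcal A(\tilde{\boldsymbol\mu}-\boldsymbol\mu),\mathbf\Delta\rangle\le2\sqrt{2s}\,\|\mathcal A(\boldsymbol\epsilon)\|_{\rm op}\|\mathbf\Delta\|_F .$$

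The same inequality bounds the sublevel set of the objective at $\mathbf\Theta^*$, so a minimizer exists. Lemma B.1 now gives

$$\mathbb E\|\mathbf\Delta\|_F\le C\sigma\sqrt{sm/n}. \tag{B.1}$$

Set $e=\psi-g_\sigma*T$ and $\zeta_i=T(Y_i)-(g_\sigma*T)(\mu_i)$. The $\zeta_i$ are independent and centered. By Gaussian concentration, they have variance proxy $\sigma^2\operatorname{Lip}(T)^2$. Using $\psi(\tilde\mu_i)-\psi(\mu_i)=\langle\mathbf X_i,\mathbf\Delta\rangle$, we obtain

$$\widehat{\mathbf\Theta}-\mathbf\Theta^*=\Big[\mathbf\Delta-\frac1n\sum_i\langle\mathbf X_i,\mathbf\Delta\rangle\mathbf X_i\Big]+\mathcal A(\boldsymbol\zeta)+\mathcal A\big(e(\tilde{\boldsymbol\mu})-e(\boldsymbol\mu)\big). \tag{B.2}$$

Apply the RIP to $\mathbf\Delta/\|\mathbf\Delta\|_F\pm\mathbf p\mathbf q^\top$ and subtract. This shows that the first term has operator norm at most $\delta\|\mathbf\Delta\|_F$. By Lemma B.1, the second has expected norm at most $C\sigma\operatorname{Lip}(T)\sqrt{m/n}$. The same lemma and the RIP bound the norm of the third by

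$$\min\big\{2b\operatorname{Lip}(e)\|\mathbf\Delta\|_F,\ 2\sqrt2\,\|e\|_\infty\big\}. \tag{B.3}$$

Combining these bounds with (B.1) and $\delta\sqrt s\le1/2$ proves the theorem. □

### B.2 Proof of Theorem 3.4

*Proof.* Both of our lower bounds hide one bit in each row of $\mathbf M$. The next lemma turns uncertainty about these bits into operator-norm error.

**Lemma B.2.** Let $\mathbf x$ be uniform on $\{0,1\}^m$, and let the law of $\mathbf M$ depend on $\mathbf x$. Suppose that the mutual information satisfies $I(\mathbf x;\mathbf Z)\le m/10$. Suppose also that, for some $q\le m$, $t_0,t_1\in\mathbb R$ and $v\ge0$,

$$\mathbb E\Big(\frac1q\sum_{k\le q}M_{jk}-t_{x_j}\Big)^2\le\frac{v^2}{q}\qquad\text{for all }j.$$

Then every estimator satisfies $\mathbb E\|\widehat{\mathbf M}-\mathbf M\|_{\rm op}\ge\sqrt m\,\big(\sqrt q\,|t_1-t_0|/8-v\big)$.

*Proof.* Let $\hat t_j=q^{-1}\sum_{k\le q}\widehat M_{jk}$, and let $\hat x_j$ index the nearer of $t_0,t_1$. Let $D$ count the $j$ with $\hat x_j\ne x_j$. With $H$ the binary entropy, independence of the bits, Fano's inequality and concavity give

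$$I(\mathbf x;\mathbf Z)\ge m\big[\log2-H(\mathbb ED/m)\big].$$

Since $\log2-H(1/4)>1/10$, we have $\mathbb ED\ge m/4$.

Apply $\widehat{\mathbf M}-\mathbf M$ to the normalized indicator of the first $q$ coordinates. The triangle inequality gives

$$\mathbb E\|\widehat{\mathbf M}-\mathbf M\|_{\rm op}\ge\sqrt q\ \mathbb E\Big(\sum_j(\hat t_j-t_{x_j})^2\Big)^{1/2}-v\sqrt m .$$

The square root is at least $\frac12|t_1-t_0|\sqrt D\ge\frac12|t_1-t_0|D/\sqrt m$. □

We will bound the information by $I(\mathbf x;\mathbf Z)\le\max_{\mathbf x}\mathrm{KL}(P_{\mathbf x}\|Q)$, where $P_{\mathbf x}$ is the conditional law of $\mathbf Z$ and $Q$ is any fixed law.

First take $M_{j1}=x_j\bar\sigma/(3b)$, with all other entries zero. Then $I(\mathbf x;\mathbf Z)\le m/18$. Lemma B.2 with $q=1$ and $v=0$, together with (A.2), gives for both designs and every $N$

$$\Lambda(f,\mathbf X,s)\ge\frac1{24b}. \tag{B.4}$$

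Now let $N=1$, and allow constants to depend on $\sigma$. Fix $l\ge2$ and $y_0\in\mathbb R$. The density $w(y)=\frac2\pi(1+y^2)^{-2}$ has mean zero and variance one. Since $k_l(y)=2k_0(y)\cos(ly)$ and $k_0$ is a Schwartz function, there is $c_1>0$, independent of $l$, with $c_1|k_l|\le w$. Also $\int k_l=0$. It follows that $A_l\le C$, and that

$$\pi_0(y)=w(y-y_0),\qquad \pi_1(y)=w(y-y_0)+c_1k_l(y-y_0)$$

are probability densities with $\pi_1\le2\pi_0$. Put $t_z=\int\psi\,\pi_z$. As $k_l$ is even,

$$t_1-t_0=c_1(k_l*\psi)(y_0).$$

The variance of $\psi$ under either density is at most $2/a^2$.

We next compare the two densities after noise is added. We have $(w*g_\sigma)(y)\ge c(1+y^2)^{-2}$. Bounding the Kullback–Leibler divergence by the chi-square divergence and applying Plancherel's theorem,

$$\begin{aligned}\mathrm{KL}(\pi_1*g_\sigma\,\|\,\pi_0*g_\sigma)&\le C\int(1+y^2)^2(k_l*g_\sigma)^2(y)\,dy\\&\le C\big\|(1-\partial_\xi^2)\big(\hat k_l(\xi)e^{-\sigma^2\xi^2/2}\big)\big\|_2^2\le e^{-\sigma^2l^2+C_1l}.\end{aligned} \tag{B.5}$$

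The last step uses that $\hat k_l$ is supported on $l-1\le|\xi|\le l+1$ and has derivatives bounded uniformly in $l$.

Set $q=\min\{s,\lfloor e^{\sigma^2l^2-C_1l}/10\rfloor\}$. If $q=0$, the bound claimed for this $l$ follows from (B.4) and $A_l\le C$.

Otherwise, given $\mathbf x$, draw $\mu_{jk}\sim\pi_{x_j}$ independently for $j\le m$ and $k\le q$. Set $M_{jk}=\psi(\mu_{jk})$ in these columns and $M_{jk}=0$ elsewhere. Then $\operatorname{rank}(\mathbf M)\le s$, and (B.5) gives $I(\mathbf x;\mathbf Z)\le m/10$. Lemma B.2 and (A.2) yield

$$\Lambda(f,\mathbf X,s)\ge c\sqrt q\,|(k_l*\psi)(y_0)|-C .$$

By (B.4), the constant $C$ can be absorbed into the left side. Taking suprema over $y_0$ and $l$ completes the proof. □

### B.3 Proof of Theorem 3.5

*Proof.* In this proof, constants may depend on all fixed quantities, but not on $s$, $l$ or $L$. Let $\theta$ denote the upper limit in the theorem. By Theorem 3.3 and (B.4), $0\le\theta\le1/2$.

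Put $K_L=\sum_{l=0}^Lk_l$. The function $\hat K_L$ equals one on $[-L,L]$ and vanishes outside $[-L-1,L+1]$. Each of its derivatives is bounded uniformly in $L$. For any Schwartz function $\eta$, Cauchy–Schwarz and Plancherel give

$$\|\eta\|_1\le C\big(\|\hat\eta\|_2+\|\partial_\xi\hat\eta\|_2\big). \tag{B.6}$$

*Upper bound.* The set that defines $\nu$ is an interval, by the semigroup property of Gaussian convolution. If $\nu>\sigma$, there is a Lipschitz $T$ with $g_\sigma*T=\psi$, and Theorem 3.3 shows that $\Lambda_f$ is bounded. If $\nu=0$, the required bound is $\theta\le1/2$, which we already have.

In the remaining case, take $0<v<\nu\le\sigma$ and write $\psi=g_v*\phi$ with $\phi$ Lipschitz. Define

$$\hat\eta(\xi)=e^{(\sigma^2-v^2)\xi^2/2}\hat K_L(\xi),\qquad\hat\varrho(\xi)=e^{-v^2\xi^2/2}\big(1-\hat K_L(\xi)\big).$$

With $T=\eta*\phi$, we have $\psi-g_\sigma*T=\varrho*\phi$. By (B.6), for $L\ge1$,

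$$\operatorname{Lip}(T)\le e^{(\sigma^2-v^2)L^2/2+CL},\qquad\operatorname{Lip}(\psi-g_\sigma*T)\le e^{-v^2L^2/2+CL}.$$

Choose $L=\lceil\sqrt{\log s}/\sigma\rceil$ for $s\ge2$. Theorem 3.3 gives

$$\Lambda_f(s)\le s^{(1-v^2/\sigma^2)/2}\,e^{C\sqrt{\log s}}.$$

Letting $v\uparrow\nu$ proves $\theta\le\frac12(1-\nu^2/\sigma^2)_+$.

*Lower bound.* We may assume $\theta<1/2$. Fix $\theta'\in(\theta,1/2)$, so that $\Lambda_f(s)\le Cs^{\theta'}$ for all $s$. Theorem 3.4, applied to the Hadamard design with $s=\lceil e^{\sigma^2l^2}\rceil$, gives

$$A_l\le e^{-v_1^2l^2/2+Cl},\qquad v_1=\sigma\sqrt{1-2\theta'}. \tag{B.7}$$

Fix $0<v<v_1$. For $l\ge0$, define $\hat\eta_l(\xi)=e^{v^2\xi^2/2}\hat K_{l+1}(\xi)$ and $\phi_l=\eta_l*k_l*\psi$. Then $g_v*\phi_l=k_l*\psi$. The functions $\phi_0$ and $\phi_1$ are Lipschitz. For $l\ge2$, (B.6) and (B.7) give

$$\|\phi_l\|_\infty+\operatorname{Lip}(\phi_l)\le\big(\|\eta_l\|_1+\|\eta_l'\|_1\big)A_l\le e^{-(v_1^2-v^2)l^2/2+Cl}.$$

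Hence $\phi=\sum_l\phi_l$ is Lipschitz, and $g_v*\phi=\lim_LK_L*\psi$. This limit is $\psi$, because $K_L*\psi\to\psi$ as tempered distributions. Therefore $\nu\ge v$.

Letting $v\uparrow v_1$ and $\theta'\downarrow\theta$ gives $\nu^2\ge\sigma^2(1-2\theta)$, as required. □

*Proof of Remark 3.9.* Take $T=\eta*\psi$, where $\hat\eta(\xi)=e^{\sigma^2\xi^2/2}\chi(\xi/L)$ and $L=\sqrt{\log m}/(2\sigma)$. By (B.6), $\operatorname{Lip}(T)\le Ce^{\sigma^2L^2}=Cm^{1/4}$ for large $m$. The function $g_\sigma*T$ is the convolution of $\psi$ with $Lk_0(L\,\cdot)$, and $\int k_0=1$. Thus $\|e\|_\infty\le C/L$. With $\delta=0$, (B.2) and (B.3) give $\mathcal R\le C(m^{-1/4}+1/L)$. □

### B.4 Proof of Corollary 3.6

*Proof.* (i) Suppose $\nu>0$. Then $\psi$ is a Gaussian convolution of a Lipschitz function, so it extends to an entire function. Since $\psi'\ge1/b$ on $\mathbb R$, its inverse $f$ is real analytic. If $f$ also extends meromorphically, the identity theorem gives $f(\psi(z))=z$ on $\mathbb C$. Then $\psi$ is an injective entire function, and hence affine. So $\nu=0$ in both cases of (i).

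(ii) Let $\phi$ be continuous with slope $1/a$ on the negative axis and slope $1/b$ on the positive axis. Put $\psi=g_v*\phi$. Its inverse satisfies Assumption 3.1, and $\nu\ge v$. Gaussian convolution is injective on tempered distributions, so $\nu>v$ would force $\phi$ to be smooth. Hence $\nu=v$, and we may choose any $v\in[0,\sigma]$.

(iii) For $f(u)=2u+\cos u$, the substitution $z=u-\pi/2$ turns $y=f(u)$ into Kepler's equation $(y-\pi)/2=z-\frac12\sin z$. Bessel's series for its solution (Watson, 1944, Chapter XVII) gives

$$\psi(y)=\frac y2+\sum_{j\ge1}\frac2jJ_j(j/2)\sin\frac{j(y-\pi)}2 .$$

Since $\hat k_l(l)=1$, the periodic function $k_l*\psi$ has a Fourier coefficient of modulus $J_{2l}(l)/(2l)$. Debye's formula (Watson, 1944, Chapter VIII) states that, for fixed $\alpha>0$,

$$J_j(j\operatorname{sech}\alpha)\sim\frac{e^{j(\tanh\alpha-\alpha)}}{\sqrt{2\pi j\tanh\alpha}}.$$

Taking $\operatorname{sech}\alpha=1/2$ gives $A_l\ge e^{-Cl}$ for large $l$.

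For $f(u)=u+\gamma u_+$, the distribution $\psi''$ is a point mass at zero of weight $-\gamma/(1+\gamma)$. Therefore

$$A_l\ge|(k_l*\psi)(0)|=\frac{\gamma}{2\pi(1+\gamma)}\int\frac{\hat k_l(\xi)}{\xi^2}\,d\xi\ge\frac{c\gamma}{l^2}.$$

In both cases, apply Theorem 3.4 with $l=\lceil C'\sqrt{\log s}\rceil$. For $C'$ large enough, the minimum there equals $\sqrt s$. □

### B.5 Proof of Theorem 3.7

*Proof.* We will choose $c_0\le1$. If $s=1$ or $m<32$, then $s\le4$ and $|\mathbb Ef(u+hG)-f(u)|\le bh\le2b\sigma\sqrt{m/n}$. In that case (3.1) follows from (B.4). We therefore assume $s\ge2$ and $m\ge32$, and set $r=s-1$.

Let $\mathbf U\in\mathbb R^{m\times r}$ have independent uniform entries $\pm r^{-1/2}$. Its rows $\mathbf U_j$ are unit vectors. By the net argument in Lemma B.1, there is an absolute $C_0\ge1$ such that

$$\mathbb P(\|\mathbf U\|_{\rm op}\le\kappa)\ge\tfrac12,\qquad\kappa=C_0\sqrt{m/r}.$$

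Draw $\mathbf U$ conditionally on this event. Independently, draw $\mathbf V_1,\dots,\mathbf V_m\sim N(0,\mathbf I_r)$ and $\mathbf x$ uniform on $\{0,1\}^m$. Define

$$t_1=u,\qquad t_0=\psi\big(\mathbb Ef(u+hG)\big),\qquad M_{jk}=t_{x_j}+h\,x_j\langle\mathbf U_j,\mathbf V_k\rangle .$$

Then $\operatorname{rank}(\mathbf M)\le s$. The choice of $t_0$ gives both kinds of rows the same mean response:

$$f(M_{jk})=f(t_0)+bh\,x_j\,\varphi(\langle\mathbf U_j,\mathbf V_k\rangle),\qquad\varphi(z)=\frac{f(u+hz)-\mathbb Ef(u+hG)}{bh}.$$

The function $\varphi$ is $1$-Lipschitz, and $\mathbb E\varphi(G)=0$.

Put $\beta=1/20$, $\lambda_0=(bh/\bar\sigma)^2$ and $\lambda=(\pi/2)^2\lambda_0$. We have $h\le c_0\bar\sigma\sqrt{s/m}$ and $s\le2r$. A small enough $c_0$ therefore ensures

$$\lambda\kappa^2\le\beta,\qquad\text{and hence}\qquad m\lambda\le\beta r. \tag{B.8}$$

The main step is to show that the data reveal little about $\mathbf x$.

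**Lemma B.3.** Let $Q$ be the law of (A.1) when every mean equals $f(t_0)$. Under (B.8), for every $\mathbf x$,

$$\mathrm{KL}(P_{\mathbf x}\|Q)\le\log4+2\beta^2m+16\beta^2r^2 .$$

*Proof.* By Jensen's inequality, $\mathrm{KL}(P_{\mathbf x}\|Q)\le\log\mathbb E_Q(dP_{\mathbf x}/dQ)^2$. Let tildes denote independent copies. Integrating the product of two Gaussian likelihood ratios, and using independence of the columns, gives

$$\mathbb E_Q\Big(\frac{dP_{\mathbf x}}{dQ}\Big)^2=\mathbb E\,\Gamma(\mathbf U,\widetilde{\mathbf U})^m,$$

$$\Gamma(\mathbf U,\widetilde{\mathbf U})=\mathbb E_{\mathbf V,\widetilde{\mathbf V}}\exp\Big(\lambda_0\sum_jx_j\,\varphi(\langle\mathbf U_j,\mathbf V\rangle)\,\varphi(\langle\widetilde{\mathbf U}_j,\widetilde{\mathbf V}\rangle)\Big),$$

where $\mathbf V,\widetilde{\mathbf V}\sim N(0,\mathbf I_r)$.

We linearize $\varphi$ by the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2). It states that, for Lipschitz $F$ with $\mathbb EF(\mathbf V)=0$ and an independent standard Gaussian vector $\mathbf W$,

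$$\mathbb Ee^{F(\mathbf V)}\le\mathbb Ee^{(\pi/2)\langle\nabla F(\mathbf V),\mathbf W\rangle}.$$

Apply it first in $\mathbf V$, with $\widetilde{\mathbf V}$ fixed. Then apply it in $\widetilde{\mathbf V}$, with $\mathbf V,\mathbf W$ fixed. The exponent is centered each time, because all rows of $\mathbf U$ and $\widetilde{\mathbf U}$ are unit vectors. We obtain

$$\Gamma\le\mathbb E\exp\big(\lambda\mathbf W^\top\mathbf A^\top\mathbf B\widetilde{\mathbf W}\big),$$

where $\mathbf A,\mathbf B\in\mathbb R^{m\times r}$ have rows

$$\mathbf A_j=x_j\,\varphi'(\langle\mathbf U_j,\mathbf V\rangle)\,\mathbf U_j,\qquad\mathbf B_j=\varphi'(\langle\widetilde{\mathbf U}_j,\widetilde{\mathbf V}\rangle)\,\widetilde{\mathbf U}_j .$$

We use a version of $\varphi'$ bounded by one. Then $\|\mathbf A\|_{\rm op},\|\mathbf B\|_{\rm op}\le\kappa$, so the singular values $\varsigma_i$ of $\mathbf A^\top\mathbf B$ satisfy $\lambda\varsigma_i\le\beta$. Since $(1-z)^{-1/2}\le e^z$ on $[0,1/2]$, the expectation over $\mathbf W,\widetilde{\mathbf W}$ is

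$$\prod_i(1-\lambda^2\varsigma_i^2)^{-1/2}\le\exp\big(\lambda^2\|\mathbf A^\top\mathbf B\|_F^2\big).$$

Now apply Jensen's inequality to the $m$-th power. Removing the conditioning of $\mathbf U$ and $\widetilde{\mathbf U}$ costs a factor of at most $4$, so

$$\mathbb E_Q\Big(\frac{dP_{\mathbf x}}{dQ}\Big)^2\le4\,\mathbb E\Big[\mathbf 1\{\|\widetilde{\mathbf U}\|_{\rm op}\le\kappa\}\exp\big(m\lambda^2\|\mathbf A^\top\mathbf B\|_F^2\big)\Big]. \tag{B.9}$$

On the right, the entries of $\mathbf U$ and $\widetilde{\mathbf U}$ are independent.

Fix $\mathbf V$, $\widetilde{\mathbf V}$ and $\widetilde{\mathbf U}$ with $\|\widetilde{\mathbf U}\|_{\rm op}\le\kappa$. Then $\mathbf B$ is fixed and the rows of $\mathbf A$ are independent. For every $\mathbf w\in\mathbb R^r$, we have $|\langle\mathbf A_j,\mathbf w\rangle|\le|\langle\mathbf U_j,\mathbf w\rangle|$. This gives $\|\mathbb E\mathbf A_j\|_2^2\le1/r$ and, by symmetrization,

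$$\mathbb Ee^{\langle\mathbf A_j-\mathbb E\mathbf A_j,\mathbf w\rangle}\le\mathbb E\cosh\big(2\langle\mathbf A_j,\mathbf w\rangle\big)\le\mathbb E\cosh\big(2\langle\mathbf U_j,\mathbf w\rangle\big)\le e^{2\|\mathbf w\|_2^2/r}. \tag{B.10}$$

Write $\mathbf A_\circ=\mathbf A-\mathbb E\mathbf A$ and $t=2m\lambda^2$. By (B.8), $t\kappa^2\le2\beta^2r$. Hence

$$m\lambda^2\|\mathbf A^\top\mathbf B\|_F^2\le t\kappa^2\|\mathbb E\mathbf A\|_F^2+t\|\mathbf A_\circ^\top\mathbf B\|_F^2\le2\beta^2m+t\|\mathbf A_\circ^\top\mathbf B\|_F^2 .$$

Let $\mathbf\Xi$ be an independent $r\times r$ standard Gaussian matrix. By (B.10),

$$\begin{aligned}\mathbb Ee^{t\|\mathbf A_\circ^\top\mathbf B\|_F^2}&=\mathbb Ee^{\sqrt{2t}\,\langle\mathbf A_\circ,\mathbf B\mathbf\Xi\rangle}\le\mathbb Ee^{4t\|\mathbf B\mathbf\Xi\|_F^2/r}\\&\le\mathbb Ee^{8\beta^2\|\mathbf\Xi\|_F^2}=(1-16\beta^2)^{-r^2/2}\le e^{16\beta^2r^2}.\end{aligned}$$

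Substituting the last two displays into (B.9) proves the lemma. □

Since $r^2\le m$ and $m\ge32$, Lemma B.3 gives

$$I(\mathbf x;\mathbf Z)\le\log4+0.045\,m\le m/10 .$$

The average of row $j$ of $\mathbf M$ differs from $t_{x_j}$ by a variable with second moment at most $h^2/m$. Apply Lemma B.2 with $q=m$ and $v=h$. As $\mathbf M=m\mathbf P^\top\mathbf\Theta^*\mathbf P$, we obtain

$$\mathcal R(f,\mathbf X,s)\ge\frac{|t_1-t_0|}8-\frac h{\sqrt m}\ge\frac{|\mathbb Ef(u+hG)-f(u)|}{8b}-\sigma\sqrt{m/n}.$$

By (B.4), the last term can be absorbed into the left side. This proves (3.1).

Finally, let $f(u)=u+\gamma u_+$, and take $a=1$ and $b=2$. Then $\mathbb Ef(hG)-f(0)=\gamma h/\sqrt{2\pi}$. Choosing $h=c_0\sigma\sqrt{sm/n}$ in (3.1) gives the lower bound in (3.2). For the upper bound, apply Theorem 3.3 with $T(y)=y$, for which $\operatorname{Lip}(\psi-g_\sigma*T)\le\gamma$. □
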